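\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rema}[theo]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert {#1} \right\Vert}
\newcommand{\act}[1]{\left\langle {#1} \right\rangle}

\title{The Projection Complexity of Non-Convex Split Feasibility Problems:\\
Fixed Pairs, Algorithms and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the dimension-free number of projections needed to find an $\eps$-approximate fixed point of the CQ iteration for the Split Feasibility Problem with closed sets. Suppose that the norm of the linear mapping and the initial residual are at most one, that the step-size $\gamma$ lies in $[3/4,1]$, and that $\eps$ is small. Then this number has order $\eps^{-2}$ if one set is convex, and order $\eps^{-2}(1-\gamma+\eps)^{-1}$ without convexity. In particular, finding a point in each of two non-convex sets such that the two points are mutually nearest, up to perturbations of size $\eps$, takes order $\eps^{-3}$ projections in the worst case. The lower bounds hold for all randomized methods, on compact semi-algebraic sets in dimension polynomial in $1/\eps$. They are attained by the CQ Algorithm, with a slightly shortened step when neither set is convex.
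\end{abstract}

\section{Introduction}
The \textit{Split Feasibility} (SF) Problem goes back to Censor and Elfving \cite{CE}, who posed it for convex sets. Its data are non-empty closed sets $C \subseteq \real^{n}$ and $Q \subseteq \real^{m}$ and a linear mapping $A : \real^{n} \rightarrow \real^{m}$, and the task is to
\begin{equation*}
	\text{find } x \in C \text{ with } Ax \in Q.
\end{equation*}
We write $P_{X}$ for the (set-valued) orthogonal projection onto a closed set $X$, and $d_{X}$ for the distance to $X$. Throughout, the problem is scaled so that $\norm{A} \leq 1$. The standard solution method is Byrne's CQ Algorithm \cite{Byrne},
\begin{equation} \label{CQ}
	u^{k+1} \in P_{Q}(Ax^{k}), \qquad x^{k+1} \in P_{C}\big(x^{k} - \gamma A^{T}(Ax^{k} - u^{k+1})\big).
\end{equation}
For $A = I$ and $\gamma = 1$ it is the method of alternating projections, that is, Alternating Minimization (AM) of $F(x,u) = \frac{1}{2}\norm{Ax-u}^{2}$ over $C \times Q$.
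\medskip

Gibali, Sabach and Voldman \cite{GSV} studied non-convex SF Problems through algorithms that use only $P_{C}$, $P_{Q}$, $A$ and $A^{T}$. For semi-algebraic sets and bounded iterates, they proved that the sequence $\{x^{k}\}$ of the CQ Algorithm converges if $\gamma < 1$, and that the sequence $\{u^{k}\}$ of AM converges if $Q$ is convex \cite[Sections 3.1 and 3.2]{GSV}. Thus each result keeps one restriction, a short step or a convex set. Without convexity, their sufficient decrease constant vanishes as $\gamma$ tends to $1$.
\medskip

The step-size matters because, for non-convex $C$, longer steps have fewer fixed points. This is the hierarchy of $L$-stationary points of Beck and Eldar \cite{BE}. For example, if $C$ and $Q$ are finite and $A = I$, then every pair in $C \times Q$ is a critical point, while a fixed point with $\gamma = 1$ consists of two mutually nearest points. We ask what it costs to remove both restrictions, allowing \textit{any} algorithm that accesses the sets through projections. Accuracy is measured as follows.
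\medskip

\noindent\fbox{\parbox{0.975\textwidth}{A pair $(x,u) \in C \times Q$ is a \textit{$(\gamma,\eps)$-fixed pair} if there are vectors $v$ and $w$ of norm at most $\eps$ with
\begin{equation*}
	u \in P_{Q}(Ax + w) \qquad \text{and} \qquad x \in P_{C}\big(x - \gamma A^{T}(Ax - u) + v\big).
\end{equation*}}}
\medskip

The table gives the worst-case number of projections, over all dimensions, that the best algorithm needs to find such a pair. It assumes $\gamma \in [3/4,1]$, $\eps \leq 1/200$, and a starting point $x^{0} \in C$ with $d_{Q}(Ax^{0}) \leq 1$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
	\hline
	Setting & Step-size $\gamma$ & Full step $\gamma = 1$ & Reference \\ \hline
	$C$ and $Q$ convex & $O(\eps^{-1})$ & $O(\eps^{-1})$ & \cite{LPR}, see Remark \ref{R:Convex} \\ \hline
	$C$ convex or $Q$ convex & $\Theta(\eps^{-2})$ & $\Theta(\eps^{-2})$ & Theorem \ref{T:Main}(i) \\ \hline
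	No convexity & $\Theta\big(\eps^{-2}(1-\gamma+\eps)^{-1}\big)$ & $\Theta(\eps^{-3})$ & Theorem \ref{T:Main}(ii) \\ \hline
\end{tabular}
\end{center}

The lower bound in the last row is our main contribution. It shows that the deterioration of the CQ Algorithm as $\gamma \to 1$ is shared by every algorithm, until $1-\gamma$ reaches the order of $\eps$. At the full step, giving up the convexity assumed for AM in \cite{GSV} costs a factor of order $1/\eps$. The instances behind the cubic bound are consistent, and all their approximate fixed pairs are exact solutions.
\medskip

The bounds we know for related first-order problems have exponent two. Carmon, Duchi, Hinder and Sidford \cite{CDHS} proved that order $\eps^{-2}$ gradients are needed to find an $\eps$-stationary point of a smooth function. Tight bounds of this order for the Difference-of-Convex Algorithm appear in \cite{AKZ,GT}; see \cite{CPTZ} for the difference-of-convex view of the SF Problem. The closest result is in the recent preprint \cite{Barrier}, where deterministic methods are shown to need order $\eps^{-2}$ projections onto an unknown convex set, for a known non-convex objective. In view of these works, the middle row of the table is to be expected. For alternating projections between two non-convex sets, Noll \cite{Noll} proves convergence under regularity assumptions that restore sufficient decrease.
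\medskip

Our proof borrows two ideas. Hiding a chain of coordinates by a random rotation is a standard technique \cite{NY,WS,CDHS}. Chains with negative curvature at every intermediate point give cubic lower bounds for second-order stationarity \cite{CGT,ACDFSS}, and our two-sided steps play a similar role. Those bounds concern oracles that return derivatives at a point. A projection onto a non-convex set solves a global minimization problem, so here the chain must also be hidden from queries made anywhere in the space.
\medskip

Section \ref{Sec:Algorithms} fixes the computational model, states the main theorem and proves the upper bounds. Section \ref{Sec:Lower} proves the lower bounds, and Section \ref{Sec:Long} treats step-sizes larger than one.

\section{Algorithms for Finding Fixed Pairs} \label{Sec:Algorithms}
\subsection{The Computational Model}
An \textit{instance} consists of non-empty closed sets $C$ and $Q$, in spaces of any dimensions, a matrix $A$ with $\norm{A} \leq 1$, and a point $x^{0} \in C$ with $d_{Q}(Ax^{0}) \leq 1$. An initial residual $D$ is covered by scaling, which replaces $\eps$ with $\eps/D$.

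\begin{defi}[Projection method]
	A \textit{projection method} with $K$ projections receives $A$, $x^{0}$, $\gamma$, $\eps$ and a random seed. In each of $K$ rounds it chooses one of the two sets and a query point, and an oracle returns a nearest point of that set. It then outputs a pair. The choices and the output are arbitrary measurable functions of all the information received so far.

	The \textit{complexity} $\mathcal{K}(\gamma,\eps)$ of a class of instances is the least $K$ for which some such method outputs a $(\gamma,\eps)$-fixed pair with probability at least $1/2$, for every instance of the class and every choice of nearest points by the oracle.
\end{defi}

\begin{theo}[Projection complexity] \label{T:Main}
	There are absolute constants $c_{1}, c_{2} > 0$ such that the following hold for all $\gamma \in [3/4,1]$ and $0 < \eps \leq 1/200$.
	\begin{itemize}
		\item[$\rm{(i)}$] For the class of instances with $C$ convex, and for the class with $Q$ convex,
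		\begin{equation*}
			c_{1}\eps^{-2} \leq \mathcal{K}(\gamma,\eps) \leq c_{2}\eps^{-2}.
		\end{equation*}
		\item[$\rm{(ii)}$] For the class of all instances,
		\begin{equation*}
			\frac{c_{1}}{\eps^{2}(1-\gamma+\eps)} \leq \mathcal{K}(\gamma,\eps) \leq \frac{c_{2}}{\eps^{2}(1-\gamma+\eps)}.
		\end{equation*}
	\end{itemize}
	The lower bounds hold already for $A = I$ and compact semi-algebraic sets in dimension polynomial in $1/\eps$. They remain valid if the method only has to output a point within distance $\eps$ of the first component of a $(\gamma,\eps)$-fixed pair.
\end{theo}

We first relate fixed pairs to other optimality conditions. Let $f(x) = \frac{1}{2}d_{Q}^{2}(Ax)$. For $u \in P_{Q}(Ax)$ and $g = A^{T}(Ax-u)$ we have
\begin{equation} \label{Major}
	f(x') \leq \tfrac{1}{2}\norm{Ax' - u}^{2} \leq f(x) + \act{g , x' - x} + \tfrac{1}{2}\norm{x' - x}^{2}, \quad \forall \,\, x' \in \real^{n}.
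\end{equation}
If $x$ minimizes $f$ over $C$, then \eqref{Major} gives $x \in P_{C}(x-g)$. Hence every global minimizer of $F$ over $C \times Q$ is a $(1,0)$-fixed pair. Also, $x \in P_{C}(x+y)$ implies $x \in P_{C}(x+ty)$ for $t \in [0,1]$, so a $(\gamma,\eps)$-fixed pair is $(\gamma',\eps)$-fixed whenever $0 < \gamma' \leq \gamma$.
\medskip

Finally, the optimality conditions of the two projections show that, at a $(\gamma,\eps)$-fixed pair, the sum of $F$ and the indicator function of $C \times Q$ has a limiting subgradient of norm at most $\eps\sqrt{1+\gamma^{-2}}$. Taking $\gamma = 3/4$ in Theorem \ref{T:Main}, we see that approximate critical points in the sense of \cite{GSV} always cost $O(\eps^{-2})$ projections. The cubic bound concerns the stronger condition given by the full step.

\subsection{The CQ Algorithm with a Shortened Step}
All the upper bounds come from the following scheme. Its analysis uses standard descent inequalities; compare \cite[Section 3.1]{GSV}, \cite[Proposition 2]{CPTZ} and \cite{AKZ}. Under-relaxing alternating projections to gain sufficient decrease is an idea from \cite{ABRS}.
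\medskip

\noindent\fbox{\parbox{0.975\textwidth}{\textbf{Algorithm 1 - CQ Algorithm for $(\gamma,\eps)$-fixed pairs} \\
	\textbf{Initialization:} Take $\beta = \gamma$ if $C$ or $Q$ is known to be convex, and $\beta = \gamma - \eps/2$ otherwise. \\
	\textbf{General Step:} Given $x^{k}$, set
	\begin{equation*}
		u^{k+1} \in P_{Q}(Ax^{k}), \qquad z^{k} = x^{k} - \beta A^{T}(Ax^{k} - u^{k+1}), \qquad x^{k+1} \in P_{C}(z^{k}).
	\end{equation*}}}

\begin{prop} \label{P:Upper}
	Let $\gamma \in [3/4,1]$ and $0 < \eps \leq 1$. On every instance, Algorithm 1 with $\beta = \gamma - \eps/2$ finds a $(\gamma,\eps)$-fixed pair within $\lceil 8\eps^{-2}(1-\gamma+\eps)^{-1} \rceil$ iterations. If $C$ or $Q$ is convex and $\beta = \gamma$, then $\lceil \eps^{-2} \rceil + 1$ iterations suffice.
\end{prop}
\begin{proof}
	Put $g^{k} = A^{T}(Ax^{k} - u^{k+1})$ and $\Delta^{k} = x^{k+1} - x^{k}$. The pair $(x^{k+1},u^{k+1})$ satisfies the two inclusions that define a fixed pair, with
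	\begin{equation} \label{Errors}
		w = -A\Delta^{k} \qquad \text{and} \qquad v = (\gamma - \beta)g^{k} - (I - \gamma A^{T}A)\Delta^{k}.
	\end{equation}
	Since $x^{k} \in C$, we have $\norm{x^{k+1} - z^{k}} \leq \norm{x^{k} - z^{k}}$, that is, $\act{g^{k},\Delta^{k}} \leq -\norm{\Delta^{k}}^{2}/(2\beta)$. Then \eqref{Major} yields
	\begin{equation} \label{Descent}
		f(x^{k+1}) \leq f(x^{k}) - \frac{1-\beta}{2\beta}\norm{\Delta^{k}}^{2}.
	\end{equation}
	In particular $f(x^{k}) \leq 1/2$ and $\norm{g^{k}} \leq 1$ for all $k$.

	Let $\beta = \gamma - \eps/2$. Summing \eqref{Descent} gives $\sum_{k}\norm{\Delta^{k}}^{2} \leq 1/(1-\beta) \leq 2/(1-\gamma+\eps)$. So $\norm{\Delta^{k}} \leq \eps/2$ occurs within the stated number of iterations, and then both vectors in \eqref{Errors} have norm at most $\eps$.

	Now let $\beta = \gamma$. If $C$ is convex, the variational inequality of $P_{C}$ gives $\act{g^{k},\Delta^{k}} \leq -\norm{\Delta^{k}}^{2}/\gamma$. By \eqref{Major} we get $\sum_{k}\norm{\Delta^{k}}^{2} \leq 1$, and we apply \eqref{Errors} at an index with $\norm{\Delta^{k}} \leq \eps$.

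	If $Q$ is convex, then $f$ is convex with $1$-Lipschitz gradient, and so is $\psi = \frac{1}{2}\norm{\cdot}^{2} - \gamma f$. As $z^{k} = \nabla\psi(x^{k})$, the standard inequality for such functions \cite[Theorem 5.8]{Beck} reads
	\begin{equation*}
		\psi(x^{k+1}) - \psi(x^{k}) \geq \act{z^{k},\Delta^{k}} + \tfrac{1}{2}\norm{z^{k+1} - z^{k}}^{2}.
	\end{equation*}
	The projection step gives $\frac{1}{2}\norm{x^{k+1}}^{2} - \frac{1}{2}\norm{x^{k}}^{2} \leq \act{z^{k},\Delta^{k}}$. Subtracting, we obtain $\gamma f(x^{k+1}) \leq \gamma f(x^{k}) - \frac{1}{2}\norm{z^{k+1} - z^{k}}^{2}$, and thus $\sum_{k}\norm{z^{k+1} - z^{k}}^{2} \leq 1$. The pair $(x^{k+1},u^{k+2})$ satisfies the two inclusions with $w = 0$ and $v = z^{k} - z^{k+1}$, which completes the proof.
\end{proof}

In each case the proof gives a stopping test that the algorithm can evaluate, and each iteration uses two projections. This proves the upper bounds of Theorem \ref{T:Main}.

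\begin{rema} \label{R:Convex}
	If both sets are convex, $K$ iterations of the method FISTA-G of Lee, Park and Ryu \cite{LPR} produce $x \in C$ at which the sum of $f$ and the indicator function of $C$ has a subgradient of norm $O(\sqrt{f(x^{0})}/K)$. Then $(x,P_{Q}(Ax))$ is a $(\gamma,O(1/K))$-fixed pair. This is the first row of the table; it is not used below.
\end{rema}

\section{Lower Bounds} \label{Sec:Lower}
In this section $A = I$, $\gamma \in [3/4,1]$ and $0 < \eps \leq 1/100$. We allow $d_{Q}(x^{0}) \leq 2$ and rescale at the end. We first give a test that excludes fixed pairs and a general way to hide a set from a projection method, and then apply both to each setting.
\medskip

We say that a point $s$ of a closed set $X$ is \textit{stable against} a point $t$ if
\begin{equation*}
	s \in P_{X}\big(\beta t + (1-\beta)s + v\big) \quad \text{for some } \beta \in [\gamma,1] \text{ and some } v \text{ with } \norm{v} \leq \eps.
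\end{equation*}
In a $(\gamma,\eps)$-fixed pair, each point is stable against the other.

\begin{lemm} \label{L:Test}
	Let $s \in X$ be stable against $t$, and let $s^{+}, s^{-} \in X$, possibly equal. Put
	\begin{equation*}
		G = \norm{s-t}^{2} - \frac{1}{2}\sum_{\pm}\norm{s^{\pm} - t}^{2}, \qquad V = \frac{1}{2}\sum_{\pm}\norm{s^{\pm} - s}^{2}, \qquad W = \norm{\frac{s^{+} + s^{-}}{2} - s}.
	\end{equation*}
	Then $\frac{3}{4}G \leq (1-\gamma)V + 2\eps W$.
\end{lemm}
\begin{proof}
	With $z = \beta t + (1-\beta)s + v$, expanding the squares gives
	\begin{equation*}
		0 \leq \norm{s^{\pm} - z}^{2} - \norm{s - z}^{2} = \beta\big(\norm{s^{\pm} - t}^{2} - \norm{s-t}^{2}\big) + (1-\beta)\norm{s^{\pm} - s}^{2} - 2\act{v , s^{\pm} - s}.
	\end{equation*}
	Averaging over the two signs yields $\beta G \leq (1-\gamma)V + 2\eps W$. The right-hand side is non-negative and $\beta \geq 3/4$, so the claim follows.
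\end{proof}

We regard complex spaces as real Euclidean spaces with $\act{p,q} = \operatorname{Re}(p^{\ast}q)$. Let $E_{k} \subseteq \cc^{N}$ consist of the vectors supported on the first $k$ coordinates.

\begin{defi}[Chain]
	A non-empty finite set $S \subseteq \cc^{N}$ is a \textit{chain} if the following two conditions hold.
	\begin{itemize}
		\item[$\rm{(H1)}$] \textit{Boundedness.} Every $p \in S$ satisfies $(1-\eps)\norm{p}^{2} \leq 1$.
		\item[$\rm{(H2)}$] \textit{Truncation.} For every $1 \leq k \leq N-2$ and $p \in S \setminus E_{k+1}$, some $p' \in S \cap E_{k+1}$ has the same first $k$ coordinates as $p$ and satisfies $\norm{p'}^{2} \leq \norm{p}^{2} - \eps^{2}$.
	\end{itemize}
\end{defi}

Let $U \in \cc^{d \times N}$ have orthonormal columns $U_{1},\ldots,U_{N}$, and put $\rho(p) = \sqrt{1 - (1-\eps)\norm{p}^{2}}$. Our instances lie in $\real \times \real \times \cc^{d} \cong \real^{2d+2}$ and are made of the compact semi-algebraic sets
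\begin{align*}
	X_{1}(S) & = \{ (\pm\rho(p), 0, Up) : \, p \in S \} \cup \{ z : \, \norm{z} = 10 \}, \\
	X_{2}(S) & = \{ (0, \pm\rho(p), Up) : \, p \in S \} \cup \{ z : \, \norm{z} = 30 \}, \\
	B & = \{ (0,0,y) : \, \norm{y} \leq 1 \}.
\end{align*}
The points of $X_{i}(S)$ built from $p$ are called the \textit{lifts} of $p$. A lift $s$ of $p$ satisfies
\begin{equation} \label{Norm}
	\norm{p}^{2} \leq \norm{s}^{2} = 1 + \eps\norm{p}^{2} \leq 9/8.
\end{equation}
If $\norm{p}^{2}$ and $\norm{p'}^{2}$ are at most $3/4$, then $\rho(p) + \rho(p') \geq 1$, and therefore
\begin{equation} \label{Pad}
	|\rho(p) - \rho(p')| \leq \big| \norm{p}^{2} - \norm{p'}^{2} \big|.
\end{equation}
For $z = (\eta_{1},\eta_{2},y)$ we write $[z]_{r} = U_{r}^{\ast}y$. The two spheres serve to absorb distant queries, and the next lemma keeps them out of fixed pairs.

\begin{lemm} \label{L:Spheres}
	Let $S$ be a chain. A point of $X_{2}(S)$ that belongs to $P_{X_{2}(S)}(z)$ for some $\norm{z} \leq 11$ is a lift. A point of $X_{1}(S)$ that is stable against some $t$ with $\norm{t} \leq 9/8$ is a lift.
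\end{lemm}
\begin{proof}
	In the first case $z$ is within $13$ of every lift and at least $19$ away from the sphere. In the second case the projected point has norm at most $9/8 + 10/4 + \eps < 4$, so it is less than $6$ away from every lift and more than $6$ away from the sphere.
\end{proof}

\begin{theo}[Chains are revealed slowly] \label{T:Hide}
	Let $N \geq 3$ and $d \geq N + 10^{5}N^{2}\eps^{-6}$, and let $U$ be uniformly distributed among the matrices with orthonormal columns. Suppose that each of $C$ and $Q$ equals $B$, or $X_{i}(S)$ for some $i \in \{1,2\}$ and some fixed chain $S \subseteq \cc^{N}$. Suppose also that $x^{0}$ depends only on $U_{1}$, and that the oracle returns the lexicographically smallest nearest point. If $\hat{x}$ is output by a projection method with $N-2$ projections, then with probability at least $9/10$ we have
	\begin{equation*}
		\norm{\hat{x}} > 16 \qquad \text{or} \qquad |[\hat{x}]_{N}| < \eps.
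	\end{equation*}
\end{theo}
\begin{proof}
	Call a point $z$ \textit{$k$-blind} if $\norm{z} > 16$ or $\sum_{r > k}|[z]_{r}|^{2} \leq \eps^{6}/25$. We claim that for $1 \leq k \leq N-2$ and every $k$-blind $z = (\eta_{1},\eta_{2},y)$,
	\begin{equation} \label{Blind}
		P_{X_{i}(S)}(z) = P_{X_{i}(S \cap E_{k+1})}(z).
	\end{equation}
	If $\norm{z} > 16$, then the sphere is strictly closer to $z$ than every lift, and \eqref{Blind} holds. Otherwise, let $s$ be a lift of some $p \in S \setminus E_{k+1}$. Take $p'$ from (H2), and let $s'$ be a lift of $p'$ whose $i$-th coordinate has a non-negative product with $\eta_{i}$. We have $\rho(p') \geq \rho(p)$ and $\norm{p - p'} \leq 9/4$, and the first $k$ coordinates of $p - p'$ vanish. So \eqref{Norm} gives
	\begin{equation*}
		\norm{z-s}^{2} - \norm{z-s'}^{2} \geq \eps\big(\norm{p}^{2} - \norm{p'}^{2}\big) - 2\act{U^{\ast}y , p - p'} \geq \eps^{3} - 2 \cdot \frac{\eps^{3}}{5} \cdot \frac{9}{4} > 0.
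	\end{equation*}
	Hence $s$ is not a nearest point, which proves \eqref{Blind}.

	Consider a simulated run of the method in which the $k$-th query $z^{k}$ is answered with each chain $S$ replaced by $S \cap E_{k+1}$. Denote the output point of this run by $z^{N-1}$. By induction, $z^{k}$ is a function of the seed and of $U_{1},\ldots,U_{k}$, for $1 \leq k \leq N-1$. Conditionally on these, each $U_{r}$ with $r > k$ is uniform on the unit sphere of a complex subspace of dimension $d-k$. Thus the conditional mean of $|[z^{k}]_{r}|^{2}$ is at most $\norm{z^{k}}^{2}/(d-N)$. By Markov's inequality and a union bound, the probability that some $z^{k}$ is not $k$-blind is at most
	\begin{equation*}
		N \cdot \frac{25}{\eps^{6}} \cdot \frac{256N}{d-N} < \frac{1}{10}.
	\end{equation*}
	Outside this event, \eqref{Blind} shows by induction that the true run coincides with the simulated one. Its output is then $(N-1)$-blind, which implies the assertion.
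\end{proof}

It remains to construct long chains for which all fixed pairs involve the last coordinate.

\subsection{Hard Instances with One Convex Set}
Let $a = 10\eps$ and $N = \lfloor 1/(600\eps^{2}) \rfloor \geq 16$. With $e_{1},\ldots,e_{N}$ the standard basis of $\cc^{N}$, let $S$ consist of
\begin{equation*}
	p^{j} = a(2e_{1} + \cdots + 2e_{j-1} + e_{j}), \qquad 1 \leq j \leq N.
\end{equation*}
Since $\norm{p^{j}}^{2} = (4j-3)a^{2} \leq 2/3$, the set $S$ is a chain, with $p' = p^{k+1}$ in (H2).

\begin{prop} \label{P:One}
	Let $(C,Q)$ be $(X_{1}(S),B)$ or $(B,X_{1}(S))$. Then every $(\gamma,\eps)$-fixed pair $(x,u)$ satisfies $\norm{x} \leq 9/8$ and $|[x]_{N}| \geq 2\eps$.
\end{prop}
\begin{proof}
	Denote the two points of the pair by $s \in X_{1}(S)$ and $t = (0,0,y) \in B$. By Lemma \ref{L:Spheres}, $s$ is a lift of some $p^{j}$. Let $t' = (0,0,Up^{j}) \in B$. Since $B$ is convex and $t$ is stable against $s$, we have $\act{\beta(s-t) + v , t' - t} \leq 0$ with $\beta \geq 3/4$ and $\norm{v} \leq \eps$. As $\act{s - t, t' - t} = \norm{t'-t}^{2}$, it follows that
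	\begin{equation} \label{Near}
		\norm{y - Up^{j}} \leq 4\eps/3.
	\end{equation}
	Suppose that $j < N$. We apply Lemma \ref{L:Test}, taking for $s^{+} = s^{-}$ the lift of $p^{j+1}$ with the same sign as $s$. Since $p^{j+1} - p^{j} = a(e_{j} + e_{j+1})$, relations \eqref{Norm} and \eqref{Near} give
	\begin{equation*}
		G = 2\act{U(p^{j+1} - p^{j}) , y} - 4\eps a^{2} \geq 2a^{2} - \tfrac{8\sqrt{2}}{3}\eps a - 4\eps a^{2} \geq \tfrac{3}{2}a^{2}.
	\end{equation*}
	By \eqref{Pad}, $V = W^{2} \leq 2a^{2} + 16a^{4} \leq \frac{9}{4}a^{2}$. The lemma yields $\frac{9}{8}a^{2} \leq \frac{9}{16}a^{2} + \frac{3}{10}a^{2}$, which is false. Hence $j = N$, so that $[s]_{N} = 10\eps$ and, by \eqref{Near}, $|[t]_{N}| \geq 2\eps$.
\end{proof}

\subsection{Hard Instances with Two Non-Convex Sets}
We first explain the idea for $\gamma = 1$. In the chain above, a step of length about $\eps$ must lower the squared distance by about $\eps^{2}$, since otherwise a perturbation of size $\eps$ cancels it. With two non-convex sets, each step can be offered in two almost opposite versions. In Lemma \ref{L:Test} the perturbation then acts only on their midpoint, which moves by about $\eps^{2}$, so a decrease of order $\eps^{3}$ is enough. After about $\eps^{-2}$ such steps the accumulated vector has length of order one. We then erase it, at the cost of a decrease of order $\eps$, and begin a new stage in fresh coordinates. There is room for about $\eps^{-1}$ stages.
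\medskip

Let $\sigma = 1 - \gamma + \eps$, and assume in this subsection that $\sigma \leq 1/4000$. Set
\begin{equation*}
	J = \left\lfloor \frac{1}{196\sigma} \right\rfloor, \qquad M = 2\left\lfloor \frac{1}{200\eps^{2}} \right\rfloor, \qquad N = J(M+1), \qquad b = 7\sqrt{\sigma}, \qquad \theta = 125\sigma,
\end{equation*}
and define amplitudes by $a_{0} = a_{1} = b$ and $a_{l} = \max\{ 2\eps , 2^{l-M}/5 \}$ for $2 \leq l \leq M$. Since $M \geq 1/\eps$, we have $a_{2} = 2\eps \leq b$. Consequently $a_{M} = 1/5$ and
\begin{equation} \label{Amp}
	2\eps \leq a_{l} \leq \frac{1}{5}, \qquad a_{l} \leq 2a_{l-1}, \qquad \sum_{l=0}^{M}a_{l}^{2} \leq 98\sigma + 4M\eps^{2} + \frac{4}{75} \leq \frac{3}{25}.
\end{equation}
Label the standard basis of $\cc^{N}$, in lexicographic order, by $e_{j,l}$ with $1 \leq j \leq J$ and $0 \leq l \leq M$. Let $\Omega = \{0, 1+\ii, 1-\ii, -1+\ii, -1-\ii\}$, and note that $\omega^{2}/2 = \pm\ii$ for non-zero $\omega \in \Omega$. Define
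\begin{equation*}
	h_{j} = \ii b\sum_{r=1}^{j}e_{r,0}, \qquad \phi_{j,l}(\omega) = a_{l}\,\omega\, e_{j,l} + \theta a_{l}\frac{\omega^{2}}{2}\,e_{j,l-1} \quad (1 \leq l \leq M, \; \omega \in \Omega).
\end{equation*}

\noindent\fbox{\parbox{0.975\textwidth}{\textbf{The sets $S_{C}$ and $S_{Q}$} \\
	\textbf{Stage $j$, for $1 \leq j \leq J$:} The set $S_{C}$ contains all vectors $p$, and $S_{Q}$ all vectors $q$, of the form
	\begin{equation*}
		p = h_{j} + 100\sigma\xi\, e_{j-1,M} + \sum_{l = 1,3,\ldots,M-1}\phi_{j,l}(\omega_{l}), \qquad q = h_{j} + \sum_{l = 2,4,\ldots,M}\phi_{j,l}(\omega_{l}),
	\end{equation*}
	where $\omega_{l} \in \Omega$ and $\xi \in \{0,1,-1\}$. The term containing $\xi$ is absent for $j = 1$. \\
	\textbf{Terminal vectors:} Both sets also contain $h_{J} \pm \kappa\, e_{J,M}$, where $\kappa > 0$ and $(1-\eps)(Jb^{2} + \kappa^{2}) = 1$.}}
\medskip

Within one vector the terms $\phi_{j,l}$ have disjoint supports. Changing $\omega_{l}$ from zero to a non-zero value raises the squared norm by $(2+\theta^{2})a_{l}^{2}$ if $l \geq 2$. If $l = 1$, the term overlaps $h_{j}$ and the increase is $(2 + \theta^{2} \pm 2\theta)a_{1}^{2}$. Since $\theta \leq 1/32$, in both cases
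\begin{equation} \label{Switch}
	\text{making $\omega_{l}$ non-zero raises the squared norm by an amount in } [a_{l}^{2} , 3a_{l}^{2}].
\end{equation}
As $Jb^{2} \leq 1/4$, every stage vector has squared norm at most $1/4 + (100\sigma)^{2} + 9/25 < 3/4$. Also $\kappa^{2} \geq 3/4$.

\begin{lemm} \label{L:Chain}
	The sets $S_{C}$ and $S_{Q}$ are chains.
\end{lemm}
\begin{proof}
	Condition (H1) follows from the bounds above. For (H2), let $e_{j,l}$ be the $k$-th basis vector, and let $p \notin E_{k+1}$ belong to one of the two sets. Then $p$ is terminal or belongs to a stage $j' \geq j$.

	If $j' = j$, we obtain $p'$ by setting $\omega_{r} = 0$ for all $r \geq l+2$. If $j' = j+1$ and $l = M$, we set $\omega_{r} = 0$ for all $r$ and keep $\xi$. In both cases the first $k$ coordinates are unchanged and $p' \in E_{k+1}$. At least one $\omega_{r}$ has changed, so by \eqref{Switch} the squared norm drops by at least $4\eps^{2}$.

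	In all remaining cases the first $k$ coordinates of $p$ agree with those of $h_{j}$, and we take $p' = h_{j}$, which belongs to both sets. The squared norm drops by at least $b^{2}$ for a stage vector, by \eqref{Switch}, and by at least $\kappa^{2}$ for a terminal vector.
\end{proof}

\begin{prop} \label{P:Two}
	Let $\sigma \leq 1/4000$, $C = X_{1}(S_{C})$ and $Q = X_{2}(S_{Q})$. In every $(\gamma,\eps)$-fixed pair $(x,u)$, the points $x$ and $u$ coincide and are the lift of a terminal vector. In particular $x \in C \cap Q$, $\norm{x} \leq 9/8$ and $|[x]_{N}| = \kappa \geq 2\eps$.
\end{prop}
\begin{proof}
	Since $\norm{x} \leq 10$, Lemma \ref{L:Spheres} shows first that $u$ is a lift of some $q \in S_{Q}$, and then that $x$ is a lift of some $p \in S_{C}$. For any two such lifts, \eqref{Norm} gives
	\begin{equation} \label{Dist}
		\norm{x - u}^{2} = 2 + \eps\norm{p}^{2} + \eps\norm{q}^{2} - 2\act{p,q}.
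	\end{equation}
	Apply Lemma \ref{L:Test} to $s = x$ and $t = u$, with $s^{+} = s^{-}$ a lift of an arbitrary $p' \in S_{C}$. By \eqref{Norm} we have $V \leq 9/2$ and $W \leq 9/4$, so $G \leq 6\sigma$. By \eqref{Dist}, $2\act{p'-p,q} \leq 6\sigma + 9\eps/8 \leq 8\sigma$. The same argument applies to $u$, and therefore
	\begin{equation} \label{Nash}
		\act{p',q} \leq \act{p,q} + 4\sigma \quad \text{and} \quad \act{p,q'} \leq \act{p,q} + 4\sigma, \qquad \forall \,\, p' \in S_{C}, \; q' \in S_{Q}.
	\end{equation}

	We next estimate the inner product of any $\tilde{p} \in S_{C}$ of stage $j$ with any $\tilde{q} \in S_{Q}$ of stage $j'$. We have $\act{h_{j},h_{j'}} = b^{2}\min\{j,j'\}$. If $j \leq j'$, every other non-zero contribution pairs a term $\pm\ii\theta a_{l}e_{j,l-1}$ of one vector with a coordinate of the other whose imaginary part is $\pm a_{l-1}$. There is at most one such contribution for each $l$, and $\theta\sum_{l}a_{l}a_{l-1} \leq 15\sigma$ by \eqref{Amp}. If $j > j'$, only the term containing $\xi$ can contribute, by at most $100\sigma a_{M} = 20\sigma$. Thus
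	\begin{equation} \label{Inner}
		\big| \act{\tilde{p},\tilde{q}} - b^{2}\min\{j,j'\} \big| \leq
		\begin{cases}
			15\sigma, & \text{if } j \leq j', \\
			20\sigma, & \text{if } j > j'.
		\end{cases}
	\end{equation}
	Suppose now that neither $p$ nor $q$ is terminal, and let $j$ and $j'$ be their stages. When $j = j'$, we denote by $\omega_{1},\ldots,\omega_{M}$ the parameters of $p$ (odd indices) and $q$ (even indices). We reach a contradiction in each of three cases.
	\medskip

	\textit{Case 1: $j \neq j'$.} Replace the vector of the lower stage by $h_{\max\{j,j'\}}$. By \eqref{Inner}, the inner product grows by at least $b^{2} - 40\sigma = 9\sigma$, contrary to \eqref{Nash}.
	\medskip

	\textit{Case 2: $j = j'$ and $\omega_{M} \neq 0$.} Let $\xi' = \operatorname{Re}\omega_{M} \in \{1,-1\}$. Take $p' = h_{j+1} + 100\sigma\xi' e_{j,M}$ if $j < J$, and $p' = h_{J} + \kappa\xi' e_{J,M}$ if $j = J$. Since $\kappa \geq 100\sigma$, in both cases $\act{p',q} \geq jb^{2} + 20\sigma$. On the other hand $\act{p,q} \leq jb^{2} + 15\sigma$ by \eqref{Inner}, contrary to \eqref{Nash}.
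	\medskip

	\textit{Case 3: $j = j'$ and $\omega_{M} = 0$.} Let $l \geq 1$ be the least index with $\omega_{l} = 0$. We treat odd $l$; for even $l$ the roles of $(x,p)$ and $(u,q)$ are exchanged. The coordinate $(j,l-1)$ of $q$ equals $\ii b$ if $l = 1$, and $a_{l-1}\omega_{l-1} \neq 0$ otherwise. So its imaginary part is $\zeta a_{l-1}$ for a sign $\zeta$. Let $\omega = 1 + \zeta\ii$, for which $(\pm\omega)^{2}/2 = \zeta\ii$, and put
	\begin{equation*}
		p^{\pm} = p + \phi_{j,l}(\pm\omega) = p \pm a_{l}\omega\, e_{j,l} + \zeta\ii\theta a_{l}\, e_{j,l-1} \in S_{C}.
	\end{equation*}
	We apply Lemma \ref{L:Test} to $s = x$ and $t = u$, taking for $s^{\pm}$ the lifts of $p^{\pm}$ with the same sign as $x$. The midpoint of $p^{+}$ and $p^{-}$ is $p + \zeta\ii\theta a_{l}e_{j,l-1}$, so \eqref{Dist} and \eqref{Switch} give
	\begin{equation*}
		G \geq 2\theta a_{l}a_{l-1} - 3\eps a_{l}^{2}.
	\end{equation*}
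	By \eqref{Pad} and \eqref{Switch} we have $|\rho(p^{\pm}) - \rho(p)| \leq 3a_{l}^{2}$, and hence
	\begin{equation*}
		V \leq (2+\theta^{2})a_{l}^{2} + 9a_{l}^{4} \leq 4a_{l}^{2}, \qquad W \leq \theta a_{l} + 3a_{l}^{2}.
	\end{equation*}
	The lemma now yields $\frac{3}{2}\theta a_{l}a_{l-1} \leq 9\sigma a_{l}^{2} + 2\eps\theta a_{l}$. Dividing by $\theta a_{l}a_{l-1}$ and using \eqref{Amp}, we arrive at the contradiction
	\begin{equation*}
		\frac{3}{2} \leq \frac{9}{125} \cdot \frac{a_{l}}{a_{l-1}} + \frac{2\eps}{a_{l-1}} \leq \frac{18}{125} + 1.
	\end{equation*}

	So one of $p$ and $q$ is terminal, say $q$; the other case is symmetric. Then $q \in S_{C}$, and \eqref{Nash} gives $\norm{q}^{2} - \act{p,q} \leq 4\sigma$. If $p$ is a stage vector, the left-hand side is at least $1 - \sqrt{3}/2$, because $\norm{q} \geq 1$ and $\norm{p}^{2} \leq 3/4$. If $p$ is the other terminal vector, it equals $2\kappa^{2}$. Both numbers exceed $4\sigma$, so $p = q$. Since $\rho(q) = 0$, we conclude that $x = u$.
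\end{proof}

\subsection{Proof of the Lower Bounds in Theorem \ref{T:Main}}
Consider the sets of Proposition \ref{P:One} or Proposition \ref{P:Two}, with $U$ random and $d$ the least integer allowed in Theorem \ref{T:Hide}. This $d$ is polynomial in $1/\eps$. Take $x^{0} = 0$ when $C = B$, and otherwise let $x^{0}$ be the lift with positive sign of $p^{1}$, respectively $h_{1}$. Then $x^{0}$ depends only on $U_{1}$, and $d_{Q}(x^{0}) \leq 2$.

By the two propositions, a point $\hat{x}$ within $\eps$ of the first component of a $(\gamma,\eps)$-fixed pair satisfies $\norm{\hat{x}} \leq 16$ and $|[\hat{x}]_{N}| \geq \eps$. By Theorem \ref{T:Hide}, a method with $N-2$ projections outputs such a point with probability at most $1/10$. This is an average over $U$, so the same bound holds for some fixed $U$. Thus at least $N-1$ projections are needed.

Now let $\eps \leq 1/200$. We use the constructions with $2\eps$ in place of $\eps$, and then multiply $C$, $Q$ and $x^{0}$ by $1/2$. This gives $d_{Q}(x^{0}) \leq 1$ and maps the $(\gamma,2\eps)$-fixed pairs onto the $(\gamma,\eps)$-fixed pairs. The first construction has $N = \lfloor 1/(2400\eps^{2}) \rfloor \geq 16$, which proves (i). If $1 - \gamma + 2\eps \leq 1/4000$, the second construction applies and has
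\begin{equation*}
	N \geq JM \geq \frac{1}{400(1-\gamma+2\eps)} \cdot \frac{1}{800\eps^{2}},
\end{equation*}
which proves (ii) in this range. Otherwise $1 - \gamma + \eps > 1/8000$, and (ii) follows from (i) after decreasing $c_{1}$. \qed

\begin{rema}
	\begin{itemize}
		\item[$\rm{(i)}$] The bounds also apply to the usual stopping test. If a step of \eqref{CQ} moves a point by at most $\eps$, then \eqref{Errors} with $\beta = \gamma$ shows that this point is within $\eps$ of the first component of a $(\gamma,\eps)$-fixed pair. By \eqref{Descent}, the unmodified CQ Algorithm finds such a point within $\lceil \eps^{-2}(1-\gamma)^{-1} \rceil$ iterations. For $3/4 \leq \gamma \leq 1 - \eps$ and $\eps \leq 1/200$, Theorem \ref{T:Main}(ii) shows that no projection method improves on this worst-case bound by more than a constant factor.
		\item[$\rm{(ii)}$] Alternating projections solve the instances of Proposition \ref{P:Two} from every starting point. Indeed, after two iterations only lifts occur, and there are finitely many of them. The distance then decreases strictly until a $(1,0)$-fixed pair is reached, and such a pair is a solution. So these instances are hard although they have no traps.
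	\end{itemize}
\end{rema}

\section{Step-Sizes Larger than One} \label{Sec:Long}
A solution of the SF Problem gives a fixed pair for every step-size, so for consistent problems one may also ask for fixed pairs with $\gamma > 1$. The following elementary example shows that the complexity is infinite as soon as $\gamma > 1 + \eps$, even when $Q$ is convex.

\begin{prop}
	Let $\eps > 0$, $\gamma > 1 + \eps$ and $K \geq 1$. For every projection method with $K$ projections there is a consistent instance in $\real^{2}$, with $A = I$, $C$ semi-algebraic and $Q$ a line, on which the method outputs a $(\gamma,\eps)$-fixed pair with probability at most $1/4$.
\end{prop}
\begin{proof}
	Let $Q = \real \times \{0\}$, $C_{0} = \real \times \{1,-1\}$, $C = C_{0} \cup \{(t,0)\}$ and $x^{0} = (0,1)$, with $t$ uniform on $[0,8(K+1)]$ and ties broken lexicographically. If $x \in C_{0}$, $u \in Q$ and $\norm{v} \leq \eps$, then the second coordinates of $x$ and of $x - \gamma(x-u) + v$ have opposite signs. The mirror image of $x$ in $Q$ is therefore strictly closer to the latter point than $x$ is. So every fixed pair has $x = (t,0)$.

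	The point $(t,0)$ belongs to $P_{C}(z)$ only if $|z_{1} - t| \leq 1$. Run the method with $C_{0}$ in place of $C$. Its $K$ queries and its output $x$ are then independent of $t$, so with probability at least $3/4$ all their first coordinates differ from $t$ by more than $1$. In that event the true run is the same and its output is not $(t,0)$.
\end{proof}
\bigskip

In summary, the two restrictions in \cite{GSV}, a short step for the CQ Algorithm and a convex set for AM, correspond to a real difference in complexity. Either a step-size bounded away from one or a convex set gives approximate fixed pairs at cost $\eps^{-2}$. Removing both raises the optimal cost to $\eps^{-3}$, and steps longer than $1+\eps$ admit no bound at all. Our hard sets depend on $\eps$, and their dimension and description length grow as $\eps$ decreases, so the results do not restrict the asymptotic rate on a fixed semi-algebraic instance. We leave open the complexity in a fixed dimension, and its dependence on the number of sets in multiple-sets problems.

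\end{document}
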